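\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defi}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{rem*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\begin{document}

\title{Function values versus linear information for non-linear $L_2$-recovery in solid Fourier classes}
\author{Claude}
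\date{Autonomous unpublished manuscript}
\maketitle
\blfootnote{\textit{Keywords and phrases:} sampling recovery; Gelfand widths; Wiener spaces; sparse approximation; tractability.}
\blfootnote{\textit{2020 Mathematics subject classification:} 41A46, 42A10, 94A20, 41A25, 41A63.}

\begin{abstract}
We compare function values with arbitrary linear measurements for non-linear $L_2$-recovery on solid classes, that is, classes described by the moduli of the Fourier coefficients. Let such a class be bounded and $\theta$-convex, $0<\theta\le 1$, with Gelfand widths $\mathcal O(n^{-\alpha})$, $\alpha>1/2$. If $\alpha>1/\theta-1/2$, then $n$ function values achieve the error $\mathcal O(n^{-\alpha}(\log n\log\log n)^{1/\theta-1/2})$. If $\alpha\le 1/\theta-1/2$, the guaranteed polynomial rate drops to $\min\{\alpha/2,\alpha-1/2\}$, and Besov-type classes on the two-dimensional torus show that this is sharp. The upper bounds hold for every orthonormal system bounded by one, with constants independent of the dimension. For the Walsh system the power $1/\theta-1/2$ of $\log n$ cannot be lowered. The main tool is a discretization inequality in which the logarithmic oversampling of compressed sensing is paid only for the unknown part of the spectrum.
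\end{abstract}

\section{Introduction}

How much is lost if a function has to be recovered from its values rather than from the best possible linear measurements? In $L_2$ this is by now well understood for linear algorithms. For non-linear algorithms, which are needed to exploit sparsity, error bounds have mostly been obtained class by class. In this paper we study the question for all classes that are defined by the size of their Fourier coefficients.

For a class $\F$ of functions on a probability space $\Omega$ we compare the non-linear sampling numbers
\[
\varrho_n(\F)_{L_2}:=\inf_{x_1,\dots,x_n\in\Omega}\ \inf_{R:\C^n\to L_2}\ \sup_{f\in\F}\|f-R(f(x_1),\dots,f(x_n))\|_{L_2}
\]
with the Gelfand widths
\[
c_n(\F)_{L_2}:=\inf_{\lambda_1,\dots,\lambda_n}\sup\big\{\|f\|_{L_2}:\ f\in\F,\ \lambda_1(f)=\dots=\lambda_n(f)=0\big\},
\]
where the $\lambda_i$ are arbitrary linear functionals on the span of $\F$. For the classes below, $c_n$ is equivalent to the minimal error of non-linear recovery from $n$ linear measurements, and $c_n\le\varrho_n$.

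The comparison of the two kinds of information was taken up by Wasilkowski and Wo\'zniakowski \cite{WW01}. Following Krieg, M.~Ullrich \cite{KU21} and Nagel, Sch\"afer, T.~Ullrich \cite{NSU22}, it was shown by Dolbeault, Krieg and M.~Ullrich \cite{DKU23} that function values attain the order of the \emph{Kolmogorov} widths if these decay at a polynomial rate larger than $1/2$. See \cite{KU26} for a survey. Gelfand widths may be polynomially smaller, and for them no such statement holds in general. For the univariate Sobolev class $W^s_1$, $s>1$, the rate of $c_n$ is $s$, whereas that of $\varrho_n$ is $s-1/2$, see \cite{NW12}.

On the other hand, Jahn, T.~Ullrich and Voigtlaender \cite{JUV23} used compressed sensing to bound $\varrho_n$ by best $m$-term trigonometric widths. Along this line Krieg \cite{Kr24} and Moeller, Stasyuk, T.~Ullrich \cite{MSU24} obtained tractability results. The latter authors embed the Besov class $\mathbf B^{1/\theta-1/2}_{p,\theta}$, $p\ge2$, $\theta\le 1$, into the Wiener space $\ca_\theta$ and arrive at the rate $1/\theta-1/2$ up to logarithms. Weighted Wiener spaces and related classes are treated in \cite{MSU25,Mo26,DRT26}. One may ask whether the passage through $\ca_\theta$ is a feature of these examples or a general principle. We show that it is a general principle above the rate $1/\theta-1/2$, and that it breaks down exactly at this rate.

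Throughout, $0<\theta\le1$ and
\[
r:=1/\theta-1/2 .
\]
We consider solid $\theta$-convex classes (Definition \ref{def:solid}). They include the unit balls of weighted Wiener, Korobov and Hilbertian Sobolev spaces with arbitrary weights, and of the Besov spaces $\mathbf B^s_{2,\theta}$. Our main result, Theorem \ref{thm:main}, states that every such class satisfies, for $n\ge16$,
\begin{equation}\label{intro1}
\varrho_{Cn}(\F)_{L_2}\le C(\theta)\Big(\frac{\log n\,\log\log n}{n}\Big)^{r}
\bigg(\sum_{k\ge n}\Big(\frac{c_k(\F)_{L_2}}{\sqrt k}\Big)^{\theta}\log^2\frac{ek}{n}\bigg)^{1/\theta}.
\end{equation}
In particular, for a solid convex class with $c_n\asymp n^{-\alpha}(\log n)^b$ and $\alpha>1/2$ we get
\begin{equation}\label{intro2}
c_n(\F)_{L_2}\le\varrho_n(\F)_{L_2}\lesssim\sqrt{\log n\,\log\log n}\ c_n(\F)_{L_2}.
\end{equation}
The factor in \eqref{intro2} does not depend on $\alpha$. This cannot be achieved with independent uniform points, which lose $(\log n)^\alpha$ already on the Sobolev class $H^\alpha(\tor)$. In contrast to the Hilbert space case, some loss is unavoidable: for the Walsh system the factor $\sqrt{\log n}$ is necessary (Proposition \ref{prop:walsh}).

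Suppose now that $c_n\le\gamma(n+1)^{-\alpha}$ for all $n\ge 0$, with $\alpha>1/2$. The series in \eqref{intro1} need not converge if $\alpha\le r$, and there is a real phase transition at this point. For the trigonometric system in $d\ge2$ variables, the best polynomial rate of $\varrho_n$ that can be guaranteed is
\begin{equation}\label{intro3}
\beta(\alpha,\theta)=\begin{cases}\alpha, & \alpha>1/\theta-1/2,\\[2pt]
\min\{\alpha/2,\ \alpha-1/2\}, & 1/2<\alpha\le 1/\theta-1/2,\end{cases}
\end{equation}
see Corollary \ref{cor:phase}. So function values may lose half of the rate. The extremal classes have the same form as $\mathbf B^{1/\theta-1/2}_{2,\theta}$, with other frequency blocks in place of the dyadic ones.

The proof of \eqref{intro1} has two parts. First, a minimax argument turns decay of Gelfand widths into an embedding into a weighted Wiener space (Theorem \ref{thm:embed}). Second, for every enumeration $\varphi_1,\varphi_2,\dots$ of the system and $n\ge16$ we find a set $X$ of $Cn$ points with
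\begin{equation}\label{intro4}
\|f\|_{L_2}^2\le\frac Cn\sum_{x\in X}|f(x)|^2+C\,\frac{\log n}{n}\Big(\sum_{k>n}|\hat f(k)|\Big)\Big(\sum_{k>n}|\hat f(k)|\log\frac{k\log n}{n}\Big)
\end{equation}
for all absolutely convergent series $f$ (Theorem \ref{thm:disc}). The first $n$ coefficients do not enter the last term. If all other coefficients vanish, \eqref{intro4} is the lower frame bound of Batson, Spielman and Srivastava \cite{BSS12}. Inequalities in which all coefficients are penalized go back to Bourgain and Talagrand \cite{Ta98}, see also \cite{GMPT07}. The corresponding restricted isometry bound for bounded systems has recently been sharpened by Burstein, Iosevich and Krause \cite{BIK26}. What is new in \eqref{intro4} is that one set of $Cn$ points handles the sum of an arbitrary head and a compressible tail.

\medskip
{\bf Notation.} We write $\N_0=\N\cup\{0\}$, $\tor=\mathbb R/\Z$, and $\#Q$ for the cardinality of $Q$. Logarithms are natural, and $\|\cdot\|_2$ is the $L_2$-norm. The letter $C$ denotes absolute constants which may change from line to line, while $C(\theta)$ etc.\ depend only on the listed parameters. We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded for large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. Point sets may contain repetitions. All widths are taken in $L_2$, and we often drop this index.

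\section{Solid classes and Wiener spaces}

Let $(\Omega,\mu)$ be a probability space and $(\varphi_k)$ a countably infinite orthonormal system in $L_2(\mu)$ with
\[
|\varphi_k(x)|\le 1\qquad\text{for all }k\text{ and }x\in\Omega .
\]
The main example is $\exp(2\pi\mathrm i\,\mathbf k\cdot\mathbf x)$, $\mathbf k\in\Z^d$, on $\tor^d$. The Wiener space $\ca_\theta$ consists of the functions $f=\sum_k\hat f(k)\varphi_k$ with $\sum_k|\hat f(k)|^\theta<\infty$. They are defined at every point. We put $\ca:=\ca_1$ and denote by $\Sigma_m$ the set of functions with at most $m$ non-zero coefficients.

\begin{defi}\label{def:solid}
A non-empty class $\F\subset\ca$ is called solid if $f\in\F$, $g\in\ca$ and $|\hat g|\le|\hat f|$ imply $g\in\F$. A solid class is called $\theta$-convex if the set of sequences $\{|\hat f|^\theta: f\in\F\}$ is convex.
\end{defi}

On the torus the inclusion $\F\subset\ca$ is automatic for a solid class of continuous functions, since a continuous function with non-negative Fourier coefficients belongs to $\ca$. For solid classes $1$-convexity is ordinary convexity. By the monotonicity of power means, a $\theta$-convex class is also $\theta'$-convex for $\theta'<\theta$.

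From $|a-b|^\theta\le|a|^\theta+|b|^\theta$ we get $\F-\F\subset2^{1/\theta}\F$. A decoder may return any element of $\F$ that fits the data, and no decoder can distinguish $f$ from $-f$ if the data vanish. Hence
\begin{equation}\label{eq:kernel}
2^{-1/\theta}\varrho_n(\F)\le\inf_{\#X\le n}\sup\big\{\|f\|_2: f\in\F,\ f|_X=0\big\}\le\varrho_n(\F).
\end{equation}

Let $f_1^*\ge f_2^*\ge\dots$ be the non-increasing rearrangement of $|\hat f|$. The following lemma is the classical extreme point argument of Pietsch and Stesin.

\begin{lem}\label{lem:coeff}
If $\F$ is solid, then $f^*_{2k}\le c_k(\F)/\sqrt k$ for all $f\in\F$ and $k\in\N$.
\end{lem}

\begin{proof}
On the $2k$ indices of the largest coefficients of $f$, the class $\F$ contains the polydisc of radius $f^*_{2k}$. Intersect it with the kernel of $k$ linear functionals, which has dimension at least $k$, and take an extreme point. It has at least $k$ coordinates of modulus $f^*_{2k}$. Otherwise we could move it in both directions along a non-zero vector of the kernel vanishing on all such coordinates. So its norm is at least $\sqrt k f^*_{2k}$.
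\end{proof}

Thus each function in $\F$ is compressible. Convexity allows us to choose the same index set for all of them.

\begin{theorem}\label{thm:embed}
Let $\F$ be solid and $\theta$-convex, $n\in\N$, and suppose that
$\tau_n:=\sum_{k\ge n}(c_k(\F)/\sqrt k)^\theta$ is finite. Then there is an index set $Q$ with $\#Q\le4n$ and
\[
\sup_{f\in\F}\ \sum_{k\notin Q}|\hat f(k)|^\theta\le4\tau_n .
\]
\end{theorem}

\begin{proof}
Let $P:=\{|\hat f|^\theta:f\in\F\}$, and let $S$ be the set of sequences $(s_k)$ in $[0,1]$ with $\sum_ks_k\le2n$. For $b=|\hat f|^\theta\in P$, Lemma \ref{lem:coeff} gives
\[
\min_{s\in S}\sum_k(1-s_k)b_k=\sum_{j>2n}(f_j^*)^\theta\le2\sum_{k\ge n}(f^*_{2k})^\theta\le2\tau_n .
\]
In particular $b\in\ell_1$. Both sets are convex, $S$ is compact in the product topology, and the sum on the left is affine in each variable and continuous in $s$. By the minimax theorem \cite{Fan53}, there is one $s\in S$ for which this sum is at most $2\tau_n$ for all $b\in P$. Take $Q:=\{k:s_k\ge1/2\}$.
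\end{proof}

\section{Sampling discretization revisited}

In this section the system is enumerated as $\varphi_1,\varphi_2,\dots$ and $n\ge16$, so that $\log\log n\ge1$. For $f\in\ca$ put
\[
A(f):=\sum_{k>n}|\hat f(k)|,\quad B(f):=\sum_{k>n}|\hat f(k)|\log\frac{k\log n}{n},\quad
\Delta(f):=\Big(\frac{\log n}{n}A(f)B(f)\Big)^{1/2}.
\]

\begin{theorem}\label{thm:disc}
There is a set $X$ of at most $Cn$ points such that
\[
\|f\|_2^2\le\frac Cn\sum_{x\in X}|f(x)|^2+C\Delta(f)^2\qquad\text{for all }f\in\ca .
\]
\end{theorem}

We split $f=v+u$ into a head $v\in V:=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$ and a tail $u\perp V$. The set $X$ consists of two parts. The first part prevents the head of a function vanishing on $X$ from being much larger than its tail. The second part consists of independent points, and it prevents head and tail from cancelling when the head is not much larger. We use the notation
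\[
\ck:=\{u\in\ca:\ u\perp V,\ \|u\|_2\le1,\ \Delta(u)\le1\},\qquad V_R:=\{v\in V:\|v\|_2\le R\},
\]
\[
\psi_{u,v}:=\min\{|u|,|u+v|\}^2 .
\]
Both sets are separable in the uniform norm, so the suprema below are measurable.

The next lemma is proved by sample compression in the spirit of Littlestone and Warmuth \cite{LW86}. For the tail we use entropic descent, which was applied to restricted isometries in \cite{BIK26}, and a decomposition into level sets as in \cite{HR17}. The head is corrected only inside level sets that have already been described. For this reason it costs no logarithm.

\begin{lem}\label{lem:rad}
Let $M\in\N$, $N=Mn$, $R\ge1$, $\eta>0$ and $x_1,\dots,x_N\in\Omega$. For independent random signs $\varepsilon_i$ it holds
\[
\E\sup_{u\in\ck,\,v\in V_R}\Big(\sum_{i=1}^N\varepsilon_i\psi_{u,v}(x_i)-\eta\sum_{i=1}^N|u(x_i)|^2\Big)\le C(\eta)\,(R^2+\log M)\,n .
\]
\end{lem}

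\begin{proof}
It suffices to prove this for $\eta\le1/4$ with $C\eta$ in place of $\eta$ on the left. Fix $u\in\ck\setminus\{0\}$ and $v\in V_R$. Put $A:=A(u)$, $B:=B(u)$, $S:=\sum_i|u(x_i)|^2$ and $\Gamma:=\{\pm1,\pm\mathrm i\}$. Then $A^2\le AB\le n/\log n$.

{\em Step 1. A probability distribution representing $u$.} Choose $t\in\N_0$ such that $H:=2^{1-t}\sqrt n$ lies in $[2A,4A)$. Let $P_k:=|\hat u(k)|/A$. The convex hull of $\Gamma$ contains the disc of radius $1/2$. Hence there is a probability distribution $p$ on the pairs $(k,\zeta)$, $k>n$, $\zeta\in\Gamma$, with
\[
\sum_\zeta p_{k,\zeta}=P_k,\qquad u=H\sum_{k,\zeta}p_{k,\zeta}\,\zeta\varphi_k .
\]
Let $\pi_{k,\zeta}:=n/(4k(k-1))$, which is also a probability distribution. Using $\log y\le y$ and $\sum_kP_k^2\le A^{-2}$, we bound the relative entropy by
\[
D(p\|\pi)\le\sum_kP_k\log\frac{4k^2P_k}{n}=\log4+\frac{2B}A+\sum_kP_k\log\frac{nP_k}{\log^2n}\le\frac{4B}{A}+\frac{n}{A^2\log^2n}.
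\]
Therefore
\begin{equation}\label{eq:KL}
H^2D(p\|\pi)\le80\,n/\log n .
\end{equation}

{\em Step 2. Successive approximation.} We maintain a distribution $q$, the function $\tilde u=H\sum q_{k,\zeta}\zeta\varphi_k$ and a function $\tilde v\in V$, starting from $q=\pi$ and $\tilde v=0$. Stage $j=0,1,2,\dots$ has height $h_j:=2^{-j}H$ and accuracy $\gamma:=\eta h_j$, and runs as follows.

(a) While there is an index $i$ with $|(u-\tilde u)(x_i)|>\gamma$, choose $\omega\in\Gamma$ with $\re\,\bar\omega(u-\tilde u)(x_i)>\gamma/2$. Multiply $q$ by $e^{\sigma g}$ and normalize, where $g_{k,\zeta}:=\re\,\bar\omega\zeta\varphi_k(x_i)$ and $\sigma:=\gamma/(2H)$. Call the final function $u_j$.

(b) Let $E_j$ be the set of all $i\notin E_0\cup\dots\cup E_{j-1}$ with $|u_j(x_i)|\ge h_j$.

(c) While there is an index $i\in E_j$ with $|(v-\tilde v)(x_i)|>\gamma$, choose $\omega\in\Gamma$ with $\re\,\bar\omega(v-\tilde v)(x_i)>\gamma/2$. Add $\frac{\gamma\omega}{2n}\sum_{k\le n}\overline{\varphi_k(x_i)}\varphi_k$ to $\tilde v$. Call the final function $v_j$.

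Since $|g|\le1$, Hoeffding's lemma shows that an update in (a) decreases $D(p\|q)$ by
\[
\sigma\E_pg-\log\E_qe^{\sigma g}\ge\sigma(\E_pg-\E_qg)-\sigma^2/2\ge\sigma^2/2=\gamma^2/(8H^2).
\]
An update in (c) decreases $\|v-\tilde v\|_2^2$ by at least $\gamma^2/(2n)-\gamma^2/(4n)=\gamma^2/(4n)$. So all loops terminate. If $k_j$ and $k_j'$ are the numbers of updates in (a) and (c) at stage $j$, then \eqref{eq:KL} gives
\begin{equation}\label{eq:updates}
\sum_jk_jh_j^2\le\frac{640\,n}{\eta^2\log n},\qquad\sum_jk'_jh_j^2\le\frac{4R^2n}{\eta^2}.
\end{equation}

Every $i$ with $u(x_i)\neq0$ belongs to exactly one $E_j$. For $i\in E_j$ we have $\frac34h_j\le|u(x_i)|\le\frac52h_j$ and $|u_j(x_i)|\le3h_j$. Here the upper bound holds because $i$ was not selected at stage $j-1$, or, for $j=0$, because $|u|\le A$. It follows that
\begin{equation}\label{eq:levels}
\sum_jh_j^2\,\#E_j\le2S
\end{equation}
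and $|\psi_{u,v}-\psi_{u_j,v_j}|(x_i)\le11\eta h_j^2$ for $i\in E_j$. Consequently,
\begin{equation}\label{eq:split}
\sum_i\varepsilon_i\psi_{u,v}(x_i)\le22\eta S+\sum_jZ_j,\qquad Z_j:=\sum_{i\in E_j}\varepsilon_i\psi_{u_j,v_j}(x_i),
\end{equation}
where the coefficients in $Z_j$ lie in $[0,9h_j^2]$.

{\em Step 3. Counting.} The $j$-th record of $(u,v)$ consists of $t$, $j$ and, for each stage $l\le j$, the number of times each pair $(i,\omega)$ was used in (a) and in (c). The updates commute. Hence the record determines $u_l,E_l,v_l$ for $l\le j$, and thus the coefficients in $Z_j$. Give the record the weight
\[
e^{-\ell_j}:=2^{-t-1}\prod_{l=0}^j\frac12\Big(1-\frac1N\Big)^{4N}N^{-k_l}\,(1-\eta^2)^{4\#E_l}\,\eta^{2k'_l}.
\]
Apart from the factor $1/2$, each stage contributes a product of geometric distributions for its $4N+4\#E_l$ counters. So the weights of all records sum to at most one. Moreover,
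\[
\ell_j\le t+1+\sum_{l=0}^j\Big(9+k_l\log N+8\eta^2\#E_l+2k_l'\log\frac1\eta\Big).
\]
Let $z>0$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-z}$ all records that occur satisfy
\[
Z_j\le9h_j^2\sqrt{2\#E_j(\ell_j+z)}\le9h_j^2\Big(\eta\,\#E_j+\frac{\ell_j+z}{\eta}\Big).
\]
We sum over $j$, using \eqref{eq:updates}, \eqref{eq:levels} and
\[
\sum_{j\ge l}h_j^2=\tfrac43h_l^2,\qquad(t+1)H^2\le4n,\qquad\frac{\log N}{\log n}\le1+\log M .
\]
On the above event this gives, for all $u$ and $v$ simultaneously,
\[
\sum_jZ_j\le210\,\eta S+C(\eta)(R^2+\log M+z)\,n .
\]
Inserting this into \eqref{eq:split} and integrating the tail bound finishes the proof.
\end{proof}

\begin{cor}\label{cor:iid}
Let $x_1,\dots,x_N$, $N=Mn$, be independent with law $\mu$. There is an absolute constant $C_0$ such that, for all $\eta>0$ and $R\ge1$,
\begin{align}
\E\sup_{u\in\ck}\frac1N\sum_i|u(x_i)|^2&\le C_0,\label{eq:upper}\\
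\E\sup_{u\in\ck,\,v\in V_R}\Big(\int\psi_{u,v}\,\mathrm d\mu-\frac1N\sum_i\psi_{u,v}(x_i)\Big)&\le2\eta C_0+2C(\eta)\frac{R^2+\log M}{M}.\label{eq:lower}
\end{align}
\end{cor}

\begin{proof}
The left-hand side $U$ of \eqref{eq:upper} is finite, since $|u|^2\le n$ on $\ck$. As $\psi_{u,0}=|u|^2$, symmetrization and Lemma \ref{lem:rad} with $\eta=1/4$ and $R=1$ give $U\le1+U/2+C$. This proves \eqref{eq:upper}. Symmetrization, Lemma \ref{lem:rad} and \eqref{eq:upper} give \eqref{eq:lower}.
\end{proof}

For the first part of $X$ we use the lower barrier of \cite{BSS12} in a randomized form, as do Lee, Sun \cite{LS18} and Chkifa, Dolbeault \cite{CD24}. The additional observation is that a suitable thinning of the resulting points is an independent sample. Hence they inherit \eqref{eq:upper}.

\begin{lem}\label{lem:barrier}
There are $T=160n$ points $y_t$ and weights $0<w_t\le1$ such that $\|f\|_w^2:=\frac1n\sum_tw_t|f(y_t)|^2$ satisfies
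\[
\|v\|_2\le\|v\|_w\quad(v\in V),\qquad\|u\|_w\le C_1\quad(u\in\ck)
\]
with an absolute constant $C_1$.
\end{lem}

\begin{proof}
{\em Step 1.} Let $\Phi(x):=(\overline{\varphi_k(x)})_{k\le n}$, so that $\int\Phi\Phi^*\,\mathrm d\mu=I$. We maintain a Hermitian matrix $G$ and a number $\ell$ such that $Y:=(G-\ell I)^{-1}$ is positive definite with $\tr Y\le1$. We start from $G=0$ and $\ell=-n$. In each step put
\[
w(x):=\Big(1+\frac{\Phi^*Y\Phi}{\tr Y}(x)+\frac{\Phi^*Y^2\Phi}{\tr Y^2}(x)\Big)^{-1},\qquad q(x):=w(x)\frac{\Phi^*Y^2\Phi}{\tr Y^2}(x)\in[0,1].
\]
Draw the next point $y$ from the probability density $1/(3w)$ and give it the weight $w(y)$. Replace $G$ by $G':=G+w\Phi\Phi^*$ and $\ell$ by $\ell+q/4$, where all functions are evaluated at $y$.

Let $Y':=(G'-\ell I)^{-1}$. Then $Y'\le Y\le I$, and so $\tr Y'^2\le\tr Y^2$. Since $w\Phi^*Y\Phi\le1$, the Sherman--Morrison formula yields
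\[
\tr Y'=\tr Y-\frac{w\Phi^*Y^2\Phi}{1+w\Phi^*Y\Phi}\le\tr Y-\frac q2\tr Y^2 .
\]
The shift of $\ell$ turns an eigenvalue $\lambda\in(0,1]$ of $Y'$ into $\lambda/(1-q\lambda/4)$, which is positive and at most $\lambda+q\lambda^2/2$. So the invariant is preserved.

The conditional mean of $q$ is $1/3$ in each step. By Chebyshev's inequality, $q_1+\dots+q_T\ge T/4$ with probability at least $1-36/T>3/4$. In this case the final matrix satisfies $G\ge(T/16-n)I=9nI$, which implies the first assertion.

{\em Step 2.} Using independent auxiliary randomness, accept each $y_t$ with probability $w_t$. Given the past, the probability that $y_t$ is accepted and lies in a measurable set $E$ equals $\mu(E)/3$. The accepted points are therefore distributed like a random subfamily of $T$ independent points with law $\mu$. Jensen's inequality, applied conditionally on $y_1,\dots,y_T$, and \eqref{eq:upper} give
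\[
\E\sup_{u\in\ck}\sum_tw_t|u(y_t)|^2\le\E\sup_{u\in\ck}\sum_{t\text{ accepted}}|u(y_t)|^2\le C_0T .
\]
So the second assertion holds with $C_1^2=320\,C_0$ with probability at least $1/2$. Hence both assertions hold for some realization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Put $R:=2+C_1$. In \eqref{eq:lower} choose first $\eta$ and then $M$, both absolute constants, such that the right-hand side is at most $1/(32R^4)$. Fix points $x_1,\dots,x_N$ for which the supremum in \eqref{eq:lower} obeys this bound. Let $X$ consist of these points and those of Lemma \ref{lem:barrier}.

Write $f=v+u$ with $v\in V$ and $u\perp V$. We may assume that $\Delta(f)=\Delta(u)$ is finite. Since $\Delta$ is homogeneous, Lemma \ref{lem:barrier} gives
\begin{equation}\label{eq:head}
\|f\|_2\le\|u\|_2+\|f\|_w+\|u\|_w\le\|f\|_w+(1+C_1)\max\{\|u\|_2,\Delta(f)\}.
\end{equation}
If $\|u\|_2\le\max\{\|f\|_w,\Delta(f)\}$ we are done, because $w_t\le1$. Otherwise normalize $\|u\|_2=1$. Then $u\in\ck$, and $\|v\|_2\le\|f\|_2\le R$ by \eqref{eq:head}. Distinguishing whether or not $|f|\le2R^2|u|$, we have pointwise
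\[
|f||u|\le2R^2|u|\,\psi_{u,v}^{1/2}+\frac{|f|^2}{2R^2}.
\]
As $\int f\bar u\,\mathrm d\mu=1$, integration and the Cauchy--Schwarz inequality yield $\int\psi_{u,v}\,\mathrm d\mu\ge1/(16R^4)$. Therefore
\[
\frac1N\sum_i|f(x_i)|^2\ge\frac1N\sum_i\psi_{u,v}(x_i)\ge\frac1{32R^4}\ge\frac{\|f\|_2^2}{32R^6}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:null}
If $f\in\ca$ vanishes on the set $X$ of Theorem \ref{thm:disc}, then for all $0<\theta\le1$
\[
\|f\|_2\le\Big(\frac{C\log n\,\log\log n}{n}\Big)^{r}\,W_\theta,\qquad W_\theta:=\Big(\sum_{k>n}|\hat f(k)|^\theta\log^2\frac{ek}n\Big)^{1/\theta}.
\]
\end{cor}

\begin{proof}
Let $W:=\sum_{k>n}|\hat f(k)|\log(ek/n)$. Then $A(f)\le W$ and $B(f)\le W\log\log n$, so that $\|f\|_2^2\le Cn^{-1}\log n\,\log\log n\cdot W^2$. H\"older's inequality gives $W\le\|f\|_2^{1-1/(2r)}W_\theta^{1/(2r)}$. Combining the two bounds proves the claim.
\end{proof}

Theorem \ref{thm:disc} also gives a bound for individual functions. Let $\mathcal T(Q)$ denote the span of $\varphi_k$, $k\in Q$.

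\begin{cor}\label{cor:instance}
Let $Q_0\subset Q$ be finite index sets, $m\in\N_0$ and $n\ge16$ with
\[
\#Q_0\le n\le\#Q,\qquad n\ge C\,m\log n\,\log\frac{\#Q\log n}{n}.
\]
Then there are a set $X$ of at most $Cn$ points and a map $R$ such that every bounded measurable function $f$ satisfies
\[
\|f-R(f|_X)\|_2\le C\inf_{g\in\mathcal M}\ \sup_{x\in\Omega}|f(x)-g(x)|,\qquad\mathcal M:=\mathcal T(Q_0)+\big(\Sigma_m\cap\mathcal T(Q)\big).
\]
\end{cor}

\begin{proof}
Enumerate $Q_0$ first and $Q\setminus Q_0$ next. For $h\in\mathcal M-\mathcal M$ we have $A(h)^2\le2m\|h\|_2^2$. So the term $C\Delta(h)^2$ in Theorem \ref{thm:disc} is absorbed, and $\|h\|_2\le C\max_X|h|$. Let $R(f|_X)$ minimize $\max_X|f-g|$ over $g\in\mathcal M$. Then $\max_X|g-R(f|_X)|\le2\sup_\Omega|f-g|$ for all $g\in\mathcal M$, and the claim follows.
\end{proof}

\begin{rem*}
For $m=0$ this is Temlyakov's inequality \cite{Te21} for the subspace $\mathcal T(Q_0)$. For $Q_0=\emptyset$ it is an inequality of the type proved in \cite{JUV23}, with an oversampling comparable to that of \cite{BIK26}. In general the two costs add, and the known frequencies need no logarithmic oversampling.
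\end{rem*}

\section{Sampling numbers and Gelfand widths}

\begin{theorem}\label{thm:main}
There is an absolute constant $C\in\N$ such that for every solid $\theta$-convex class $\F$ and every $n\ge16$
\[
\varrho_{Cn}(\F)\le C(\theta)\Big(\frac{\log n\,\log\log n}{n}\Big)^{r}
\bigg(\sum_{k\ge n}\Big(\frac{c_k(\F)}{\sqrt k}\Big)^{\theta}\log^2\frac{ek}{n}\bigg)^{1/\theta}.
\]
In particular, if $c_k(\F)\le\gamma\,k^{-\alpha}(\log k)^b$ for all $k\ge2$, with $\alpha>r$ and $b\in\mathbb R$, then
\begin{equation}\label{eq:rate}
\varrho_n(\F)\le C(\theta,\alpha,b)\,\gamma\,(\log n\,\log\log n)^r\,n^{-\alpha}(\log n)^b,\qquad n\ge16C.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the series converges. Apply Theorem \ref{thm:embed} with $2^jn$ in place of $n$, for all $j\in\N_0$. After adding indices we obtain sets $Q_0\subset Q_1\subset\dots$ with
\[
\#Q_j=2^{j+3}n,\qquad\sum_{k\notin Q_j}|\hat f(k)|^\theta\le4\tau_{2^jn}\quad(f\in\F).
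\]
Since $\tau_{2^jn}\to0$, all coefficients outside $\bigcup_jQ_j$ vanish on $\F$. We pass to this subsystem and enumerate it such that $Q_j=\{1,\dots,2^{j+3}n\}$. For $k\in Q_{j+1}\setminus Q_j$ we have $\log^2(ek/(8n))\le(j+2)^2\le4\sum_{i=0}^j(i+1)$. Hence, for $f\in\F$,
\[
\sum_{k>8n}|\hat f(k)|^\theta\log^2\frac{ek}{8n}\le16\sum_{i\ge0}(i+1)\tau_{2^in}\le C\sum_{k\ge n}\Big(\frac{c_k(\F)}{\sqrt k}\Big)^\theta\log^2\frac{ek}n .
\]
Now Corollary \ref{cor:null} with $8n$ in place of $n$ and \eqref{eq:kernel} prove the first bound. The second follows because $\alpha>r$ means $\theta(\alpha+1/2)>1$.
\end{proof}

The power of $\log n$ in \eqref{eq:rate} cannot be lowered in general. The argument is that of Bourgain for subsets of the Walsh system, see \cite{Ta98,GMPT07}.

\begin{prop}\label{prop:walsh}
Let $\varphi_1,\varphi_2,\dots$ be the Walsh--Paley system on $[0,1)$, $s>0$ and $\F:=\{f:\sum_k(k^s|\hat f(k)|)^\theta\le1\}$. Then
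\[
c_n(\F)\lesssim n^{-s-r},\qquad\varrho_n(\F)\gtrsim n^{-s-r}(\log n)^r .
\]
\end{prop}

\begin{proof}
The $m$-th Gelfand width of the unit ball of $\ell_\theta^N$ in $\ell_2^N$ is at most $C(\theta)(\log(eN/m)/m)^r$ for $1\le m\le N$, see \cite{FPRU10}. Measure the first $n$ coefficients and spend $\lfloor n/(j+1)^2\rfloor$ functionals on the range $2^jn<k\le2^{j+1}n$. This gives
\[
c_{3n}(\F)\lesssim\sum_{j\ge0}(2^jn)^{-s}\big((j+1)^3/n\big)^r\lesssim n^{-s-r}.
\]

Given $n$ points, take $N=2^J\in[2n,4n)$. Identify the dyadic intervals of length $1/N$ with $\Z_2^J$, so that $\varphi_1,\dots,\varphi_N$ are the characters of this group. The set $E_0$ of intervals without a point has density at least $1/2$.

Suppose that $E_i\subset E_0$ has density $\delta\ge2\cdot4^{-2^i}$ and is invariant under a subgroup $H_i$ of order $2^i$, and that $8^{2^i}\le N$. The densities of $E_i\cap(E_i+h)$, $h\notin H_i$, sum to $N\delta^2-2^i\delta\ge N\delta^2/2$. So one of these sets has density at least $\delta^2/2$ and can serve as $E_{i+1}$. By induction, $E_0$ contains a coset with $K\ge\frac13\log_2N$ elements.

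The indicator function $f$ of this coset vanishes at the points and has norm $(K/N)^{1/2}$. It has $N/K$ non-zero coefficients, all of modulus $K/N$ and with index at most $N$. Thus $N^{-s}(K/N)^{1/\theta-1}f\in\F$, and \eqref{eq:kernel} gives $\varrho_n(\F)\gtrsim N^{-s}(\log N/N)^r$.
\end{proof}

\begin{rem*}
We do not know whether the factor $(\log\log n)^r$ in \eqref{eq:rate} is necessary. We also do not determine the best power of $\log n$ for the trigonometric system.
\end{rem*}

For $\alpha\le r$ the class may spread over exponentially many frequencies, and Theorem \ref{thm:embed} no longer applies. The following bound remains.

\begin{theorem}\label{thm:half}
Let $\F$ be solid and $\theta$-convex with $c_k(\F)\le\gamma(k+1)^{-\alpha}$ for all $k\in\N_0$, where $\alpha>1/2$. Then for $n\ge2$
\[
\varrho_n(\F)\le C(\theta,\alpha)\,\gamma\cdot\begin{cases}n^{-(\alpha-1/2)},&\alpha<1,\\ n^{-1/2}\log n,&\alpha=1,\\ n^{-\alpha/2},&\alpha>1.\end{cases}
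\]
\end{theorem}

\begin{proof}
Constants in this proof depend on $\theta$ and $\alpha$. We may assume $\gamma=1$ and $n\ge96$.

{\em Step 1.} We use Carl's inequality for quasi-Banach spaces, due to Hinrichs, Kolleck and Vyb\'iral \cite{HKV16}, in the following form. If the unit ball of a finite-dimensional $\theta$-normed space has Gelfand widths at most $(k+1)^{-\alpha}$, $k\in\N_0$, in a Hilbert space, then for every $k\in\N$ it is covered by $2^k$ balls of radius $Ck^{-\alpha}$.

This applies to $\F\cap\mathcal T(Q)$ for each finite $Q$. By solidity, every finite subset of $\F$ is approximated by its projections to these sections. So a subset of $\F$ with mutual distances larger than $2Ck^{-\alpha}$ has at most $2^k$ elements. Take a maximal such subset for $k=2^j$ and keep the $2^j$ largest coefficients of each element. Lemma \ref{lem:coeff} gives $f^*_k\le Ck^{-\alpha-1/2}$ on $\F$. Thus we obtain sets $\mathcal N_j\subset\Sigma_{2^j}$ with $\#\mathcal N_j\le2^{2^j}$ such that each $f\in\F$ has approximations
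\[
g_j\in\mathcal N_j,\qquad\|f-g_j\|_2\le C2^{-j\alpha},\qquad j\in\N_0 .
\]
Let $\mathcal U_j:=\mathcal N_j\cup(\mathcal N_j-\mathcal N_{j-1})$, with $\mathcal N_{-1}:=\{0\}$. Every $u\in\mathcal U_j$ satisfies
\begin{equation}\label{eq:nik}
\sup_\Omega|u|\le\sum_k|\hat u(k)|\le2^{(j+1)/2}\|u\|_2 .
\end{equation}
Since $\alpha>1/2$, it follows that $g_j\to f$ in $\ca$, and hence at every point.

{\em Step 2.} For a set $X$ of $n$ independent points put $\|u\|_X^2:=\frac1n\sum_{x\in X}|u(x)|^2$. By Bernstein's inequality and \eqref{eq:nik}, a fixed $u\in\mathcal U_j$ satisfies
\begin{equation}\label{eq:bern}
\big|\|u\|_X^2-\|u\|_2^2\big|\le\Big(\frac14+\frac{24\cdot4^j}{n}\Big)\|u\|_2^2
\end{equation}
with probability at least $1-2\exp(-2^{j+2})$. The failure probabilities sum to less than one. So we can fix $X$ such that \eqref{eq:bern} holds for all $j$ and all $u\in\mathcal U_j$.

Let $J$ be maximal with $96\cdot4^J\le n$, and let $f\in\F$ vanish on $X$. Then \eqref{eq:nik} and \eqref{eq:bern} give
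\[
\|g_J\|_2\le\sqrt2\,\|g_J\|_X\le\sqrt2\sum_{j>J}\|g_j-g_{j-1}\|_X\le C\sum_{j>J}2^{-j\alpha}\min\{2^jn^{-1/2},2^{j/2}\}.
\]
As $2^J\asymp\sqrt n$, the sum has the asserted order. Since $\|f-g_J\|_2\le Cn^{-\alpha/2}$, the claim follows from \eqref{eq:kernel}.
\end{proof}

\section{Application -- Besov-type spaces}

We now turn to the trigonometric system. Let $(I_\lambda)$ be disjoint, finite, non-empty subsets of $\Z^d$, and let $\kappa_\lambda$ be numbers with
\begin{equation}\label{eq:blocks}
\kappa_\lambda\ge\#I_\lambda,\qquad\sum_\lambda e^{-\kappa_\lambda}<\infty .
\end{equation}
For $f$ with spectrum in $\bigcup_\lambda I_\lambda$ let $f_\lambda$ be its part with spectrum in $I_\lambda$, and put
\begin{equation}\label{eq:besov}
\|f\|_{\mathbf B}:=\Big(\sum_\lambda\big(\kappa_\lambda^{\,r}\|f_\lambda\|_2\big)^\theta\Big)^{1/\theta}.
\end{equation}
The unit ball $\mathbf B$ is a solid $\theta$-convex subset of $\ca$. For the dyadic blocks and $\kappa_\lambda=\#I_\lambda$ it is the class $\mathbf B^{1/\theta-1/2}_{2,\theta}$ of \cite{MSU24}.

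For linear information the geometry of the blocks plays no role. The next lemma is a weighted variant of a bound of Dirksen and T.~Ullrich \cite{DU18} for blocks of equal size.

\begin{lem}\label{lem:gelfand}
Under \eqref{eq:blocks} it holds $c_n(\mathbf B)\lesssim n^{-r}$.
\end{lem}

\begin{proof}
Put $\|f\|_*:=\sum_\lambda\kappa_\lambda^{1/2}\|f_\lambda\|_2$. The blocks with $\kappa_\lambda>n$ contribute at most $n^{-1/2}\|f\|_*$ to $\|f\|_2$, and only finitely many other blocks exist. For these we use the estimate of Pajor and Tomczak-Jaegermann \cite{PT86}: a symmetric convex body $K\subset\mathbb R^N$ has a section of codimension at most $n$ and radius at most $Cn^{-1/2}\,\E\sup_{x\in K}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

For the unit ball of $\|\cdot\|_*$ the supremum is $\max_\lambda\kappa_\lambda^{-1/2}|g_\lambda|$, with $g_\lambda$ standard Gaussian in dimension $2\#I_\lambda$. By Gaussian concentration,
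\[
\mathbb P\big(|g_\lambda|\ge(\sqrt2+z)\kappa_\lambda^{1/2}\big)\le e^{-z^2\kappa_\lambda/2}\le e^{-\kappa_\lambda}e^{-z^2/4},\qquad z\ge2 .
\]
So the expectation is bounded independently of $n$. A real subspace of codimension $n$ contains a complex subspace of complex codimension at most $n$. Hence $\|f\|_2\lesssim n^{-1/2}\|f\|_*$ on the kernel of $n$ functionals.

Finally, $\|f\|_{\mathbf B}$, $\|f\|_*$ and $\|f\|_2$ are the $\ell_\theta$-, $\ell_1$- and $\ell_2$-norms of $(\kappa_\lambda^{-1/2}\|f_\lambda\|_2)_\lambda$ with respect to the masses $\kappa_\lambda$. H\"older's inequality gives $\|f\|_*\le\|f\|_2^{1-1/(2r)}\|f\|_{\mathbf B}^{1/(2r)}$, and the claim follows.
\end{proof}

For dyadic blocks and $\theta<1$, function values attain the rate $r$ up to logarithms by \cite{MSU24}. For other blocks they do not, whatever points are used.

\begin{theorem}\label{thm:examples}
Let $0<\theta\le1$. There are classes $\mathbf B_1$ and $\mathbf B_2$ on $\tor^2$ of the form \eqref{eq:blocks}, \eqref{eq:besov} such that
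\[
\text{\rm(i)}\quad\varrho_n(\mathbf B_1)\gtrsim n^{-r/2},\qquad\qquad\text{\rm(ii)}\quad\varrho_n(\mathbf B_2)\gtrsim n^{-(r-1/2)}(\log n)^{-r}.
\]
\end{theorem}

\begin{proof}
Put $t_\ell:=\lceil\log_2(2+|\ell|)\rceil$, so that $e^{-t_\ell}\le(2+|\ell|)^{-1.4}$. Let $g$ be a fixed smooth function with compact support, and let $G$ be the periodization of a translate of $g(m\,\cdot)$, $m\in\N$. Then $|\hat G(\xi)|=m^{-1}|\hat g(\xi/m)|$. Hence, for every $\nu>0$,
\begin{equation}\label{eq:decay}
\Big(\sum_{|\xi|\ge(i-1)m}|\hat G(\xi)|^2\Big)^{1/2}\le C(g,\nu)\,m^{-1/2}(1+i)^{-\nu},\qquad i\in\N_0 .
\end{equation}

(i) For $i,\ell\in\Z$ take
\[
I_{i,\ell}:=\{it_\ell,\dots,(i+1)t_\ell-1\}\times\{\ell\},\qquad\kappa_{i,\ell}:=(1+|i|)\,t_\ell .
\]
Then \eqref{eq:blocks} holds. Given $n$ points, let $m:=\lceil\sqrt n\rceil$. Some strip $[y,y+1/m)\times\tor$ contains at most $m$ of them. Apply Dirichlet's approximation theorem to their second coordinates, multiplied by $2^m$. This gives an integer $k\in[2^m,16^m]$ such that $kx_2$ is within $1/8$ of an integer for each of the points $(x_1,x_2)$ in the strip.

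Fix a non-zero $g\in C_c^\infty(0,1)$ and a non-zero $\chi\in C^\infty(\tor)$ with mean zero which vanishes on $[-1/8,1/8]$. Let $G$ be the periodization of $g(m(\cdot-y))$. The fooling function
\[
f(x_1,x_2):=G(x_1)\,\chi(kx_2)
\]
vanishes at all $n$ points, and $\|f\|_2\asymp m^{-1/2}$. Its spectrum lies in the rows $\ell=jk$, $j\neq0$, where $m\le t_\ell\le7m|j|$. By \eqref{eq:decay} with large $\nu$ and the rapid decay of $\hat\chi$,
\[
\|f\|_{\mathbf B_1}^\theta\lesssim\sum_{j\ne0}\sum_{i\in\Z}\Big(\big(m|j|(1+|i|)\big)^r\,m^{-1/2}(1+|i|)^{-\nu}|\hat\chi(j)|\Big)^\theta\lesssim m^{(r-1/2)\theta}.
\]
Now \eqref{eq:kernel} gives $\varrho_n(\mathbf B_1)\gtrsim m^{-r}$.

(ii) Let $\mathbf p_a:=(2^a,4^a)$ and $\mathbf v_{a,b}:=\mathbf p_a-\mathbf p_b$ for integers $a>b\ge1$. These vectors have pairwise different slopes $2^a+2^b$. We take the block $\{\mathbf 0\}$ with $\kappa=1$ and, for $i\in\N$,
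\[
I_{a,b,i}:=\{j\mathbf v_{a,b}:\ (i-1)t_a<|j|\le it_a\},\qquad\kappa_{a,b,i}:=2it_a .
\]
The blocks are disjoint and \eqref{eq:blocks} holds. Let $\mathbf x_1,\dots,\mathbf x_n$ be given, $n\ge8$. Two of the $n^n+1$ vectors $(\mathbf p_a\cdot\mathbf x_l)_{l\le n}\in\tor^n$, $n^n\le a\le2n^n$, lie in the same cube of side length $1/n$. So there is $\mathbf v=\mathbf v_{a,b}$ with $n\le t_a\le Cn\log n$ such that all $\mathbf v\cdot\mathbf x_l$ are within $1/n$ of an integer.

Fix $g\in C_c^\infty(-2,2)$ with $g=1$ on $[-1,1]$, and let $G$ be the periodization of $g(n\,\cdot)$. Then
\[
f(\mathbf x):=1-G(\mathbf v\cdot\mathbf x)
\]
vanishes at all points, and $\|f\|_2^2\ge1-4/n\ge1/2$. By \eqref{eq:decay},
\[
\|f\|_{\mathbf B_2}^\theta\lesssim1+\sum_{i\ge1}\big((i\,n\log n)^r\,n^{-1/2}\,i^{-\nu}\big)^\theta\lesssim\big(n^{r-1/2}(\log n)^r\big)^\theta .
\]
Again \eqref{eq:kernel} finishes the proof.
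\end{proof}

\begin{cor}\label{cor:phase}
Let $d\ge2$, $0<\theta\le1$ and $\alpha>1/2$. Consider all solid $\theta$-convex classes $\F$ on $\tor^d$ with $\sup_{n\ge0}(n+1)^\alpha c_n(\F)<\infty$. The supremum of those $\beta$ for which all these classes satisfy $\varrho_n(\F)\lesssim n^{-\beta}$ equals $\beta(\alpha,\theta)$ from \eqref{intro3}.
\end{cor}

\begin{proof}
Theorems \ref{thm:main} and \ref{thm:half} show that the supremum is at least $\beta(\alpha,\theta)$. It is at most $\alpha$, as the ellipsoid with semi-axes $k^{-\alpha}$ shows. If $\alpha\le r$, write $\alpha=1/\theta_0-1/2$ with $\theta\le\theta_0<1$. The classes $\mathbf B_1$ and $\mathbf B_2$ with parameter $\theta_0$, taken in the first two variables, are $\theta$-convex. Lemma \ref{lem:gelfand} and Theorem \ref{thm:examples} then give the remaining inequality.
\end{proof}

\begin{rem*}
For a concrete class one can skip the Gelfand widths and apply Corollary \ref{cor:null} directly. Let $S^s_\theta\ca$, $s>0$, be the unit ball of the Wiener space with weights $\prod_i(1+|k_i|)^s$. In increasing order, the $j$-th weight is of order $(j/\log^{d-1}j)^s$. Hence, for fixed $d$ and $\theta\le1$,
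\[
\varrho_n(S^s_\theta\ca)\lesssim n^{-(s+r)}(\log n)^{(d-1)s}(\log n\,\log\log n)^r .
\]
In \cite[Cor.\ 6.2]{MSU25} the last factor is $(\log n)^{3(s+r)}$. By the embedding \cite[Thm.\ 5.3]{MSU25}, the same bound holds for the Besov classes $\mathbf B^{s+r}_{p,\theta}$ with mixed smoothness and $2\le p<\infty$.
\end{rem*}

\subsection{Implications for tractability}

The constants in Theorems \ref{thm:main} and \ref{thm:half} do not depend on the system, and in particular not on the dimension. For classes $\F_d$ on $\tor^d$ let $n^{\rm all}(\varepsilon,d)$ and $n^{\rm std}(\varepsilon,d)$ be the least $n$ with $c_n(\F_d)\le\varepsilon$ and $\varrho_n(\F_d)\le\varepsilon$, respectively.

\begin{cor}
Let $\F_d$, $d\in\N$, be solid $\theta$-convex classes in the unit ball of $L_2(\tor^d)$. Suppose that $n^{\rm all}(\varepsilon,d)\le Kd^t\varepsilon^{-p}$ for all $d$ and $0<\varepsilon\le1$, where $K\ge1$, $t\ge0$ and $0<p<2$. Then
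\[
n^{\rm std}(\varepsilon,d)\le C(K,\theta,p,\tau)\,d^{\,t\tau/p}\,\varepsilon^{-\tau}
\]
for every $\tau>p$ if $p<2\theta/(2-\theta)$, and for every $\tau>\max\{2p,\,2p/(2-p)\}$ otherwise. These thresholds for $\tau$ cannot be lowered. For $p=2$ no polynomial bound holds in general, even for convex classes.
\end{cor}

\begin{proof}
The assumption gives $c_n(\F_d)\le(2Kd^t)^{1/p}(n+1)^{-1/p}$ for all $n\in\N_0$. Apply Theorems \ref{thm:main} and \ref{thm:half} with $\alpha=1/p$. The thresholds are sharp by Corollary \ref{cor:phase}. For the last claim take $\mathbf B_2$ with $\theta=1$, which has $c_n\lesssim n^{-1/2}$ and $\varrho_n\gtrsim(\log n)^{-1/2}$.
\end{proof}

\end{document}
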